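# Fibonacci many local minimal values on convex cones with large lineality

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the local minimal values that a quadratic form can have on the unit vectors of a closed convex cone. Suppose that the lineality space of the cone has dimension $\ell$ and has codimension $d$ in the span of the cone. Then some form has at least $\min\{\ell,F_{d+2}\}$ such values, where $F_k$ is the $k$th Fibonacci number. If the cone is not polyhedral, some form has at least $\ell$. In particular, any $p$ independent homogeneous linear inequalities allow $F_{p+2}$ local minimal values in dimension at least $p+F_{p+2}$. This number is best possible for $p\le 4$.

**Keywords** Convex cones · Cone-constrained eigenvalues · Local minima · Lineality space · Cyclic polytopes

**Mathematics Subject Classifications** 15A18 · 52B12 · 90C26

## 1 Introduction

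### 1.1 The counting problem and purpose of this work

Let $\mathbb S_n$ be the unit sphere of $\mathbb R^n$ and $\mathrm{Sym}(n)$ the space of real symmetric matrices of order $n$. Given $A\in\mathrm{Sym}(n)$ and a non-zero closed convex cone $K\subset\mathbb R^n$, consider the problem

$$\text{minimize } \langle x,Ax\rangle \quad\text{subject to } x\in K\cap\mathbb S_n. \tag{1}$$

Following Seeger and Torki [8], we write $\sigma_{\rm locmin}(A,K)$ for the set of values of the local solutions to (1). Put

$$c(K)=\sup_{A\in \mathrm{Sym}(n)}\ \mathrm{card}[\sigma_{\rm locmin}(A,K)].$$

For polyhedral $K$, Seeger and Torki proved that $c(K)$ is at most the number of non-zero faces [8, Proposition 5]. The ambient dimension does not enter this bound. Hence the number

$$N(p)=\sup\{c(K): n\ge 1,\ K\subset \mathbb R^n \text{ is defined by } p \text{ homogeneous linear inequalities}\}$$

is at most $2^p$. It describes the worst case for a system with $p$ unilateral constraints and arbitrarily many degrees of freedom. Their result on half-spaces [8, Corollary 3] says that $N(1)=2$.

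This raises two questions. How large must a dimension-free bound be, and which cones admit one? To state our results, write

$$K=C+L,\qquad L=K\cap(-K),\qquad C=K\cap L^\perp,\qquad \ell=\dim L,\qquad d=\dim C. \tag{2}$$

Here $L$ is the lineality space, and the cone $C$ is closed and pointed. The Fibonacci numbers are normalized by $F_1=F_2=1$. We prove three things:

- Every $K$ satisfies $c(K)\ge\min\{\ell,F_{d+2}\}$, whatever its angles and facial structure. Consequently $N(p)\ge F_{p+2}$, so the exponential growth rate of $N(p)$ is at least the golden ratio $1.618\ldots$
- Every non-polyhedral $K$ satisfies $c(K)\ge \ell$. Thus the count stays bounded under the addition of free variables exactly when the cone is polyhedral.
- One has $N(p)=F_{p+2}$ for $p\le4$.

We do not determine $N(p)$ for $p\ge5$, nor its exact growth rate. The lower bounds require lineality and say nothing about (1) on a pointed cone.

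### 1.2 Relation to earlier work

The closest counting problem in the literature concerns strict local minima of a quadratic form on the simplex with $p$ vertices. It was studied by Broom, Cannings and Vickers [3]. The best published construction known to us, by Bomze, Schachinger and Ullrich [2], has $15120$ local minima for $p=24$ and gives the growth rate $1.4933$. With $24$ inequalities we obtain $F_{26}=121393$ local minimal values. This does not improve the bound for the simplex, because our construction uses the spherical normalization and many free variables.

Nishijima [5] recently bounded the number of critical values of (1), uniformly in $A$, for each cone definable in an o-minimal structure. Our second result shows that such a bound must grow with the lineality unless the cone is polyhedral.

The proofs use three classical ideas: Gale's evenness condition [4], the symmetric rank-one update of quasi-Newton methods [6, Sect. 6.2], and the projective degeneration of convex sets, which goes back to Benzécri [1]. Gale's condition was also used by von Stengel [10] to construct bimatrix games with many equilibria.

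## 2 Lineality versus chains of quadratic forms

We begin by explaining what free variables are good for. They allow a single matrix $A$ to act on $C$ as a different quadratic form at each of many prescribed steps, provided that these forms decrease.

Throughout this section $C$ is a non-zero pointed closed convex cone spanning a Euclidean space $E$. For a quadratic form $Q$ on $E$, we write $Q(\cdot,\cdot)$ for the symmetric bilinear form with $Q(u,u)=Q(u)$.

**Definition 1** *Let $Q,Q'$ be quadratic forms on $E$. A pocket for $(Q,Q')$ is an open set $U\subset E\setminus\{0\}$, invariant under positive scaling, such that:*

*(i) $Q(u)>0$ for all non-zero $u\in C\cap\mathrm{cl}\,U$,*

*(ii) $Q'(u)>0$ for all non-zero $u\in C\cap\mathrm{bd}\,U$,*

*(iii) $Q'(v)\le0$ for some $v\in C\cap U$.*

*A chain of length $m$ on $C$ is a sequence of quadratic forms $Q_0,\dots,Q_m$ such that, for $1\le a\le m$, the pair $(Q_{a-1},Q_a)$ has a pocket and*

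$$Q_a=Q_{a-1}-\beta_a^2\quad\text{for some linear form }\beta_a .$$

By compactness, (i) and (ii) survive small perturbations of the forms. After subtracting $\delta\|\cdot\|^2$ from every form of a chain, with $\delta>0$ small, we may therefore assume that (iii) holds with strict inequality. We then call the chain *strict*.

Most of our pockets come from isolated zeros. Suppose that $v\in C$ satisfies

$$Q(v)>0,\qquad Q'(v)=0,\qquad Q'(u)>0\ \text{ for all } u\in C\setminus\mathbb Rv \text{ near } v. \tag{3}$$

Then a sufficiently narrow open circular cone around $v$ is a pocket for $(Q,Q')$.

**Proposition 1** *Let $K=C+L$ be as in (2). If $C$ carries a chain of length $m$ and $\ell\ge m+1$, then $c(K)\ge m+1$.*

*Proof* Take a strict chain, with linear forms $\beta_1,\dots,\beta_m$ and pockets $U_1,\dots,U_m$. Since $C$ is pointed, there is a linear form $\beta_{m+1}$ that is positive on $C\setminus\{0\}$. Let $z_1,\dots,z_\ell$ be the coordinates of $z\in L$ in an orthonormal basis. For $0<\varepsilon<1$, choose $A$ whose quadratic form on $E+L$ is

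$$q(u+z)=Q_0(u)+\sum_{a=1}^{m+1}\left(\varepsilon^{2a}z_a^2+2\varepsilon^{a}z_a\beta_a(u)\right)+\sum_{a>m+1}z_a^2 .$$

For $s>0$, completing squares gives

$$M_s(u):=\min_{z\in L}\left\{q(u+z)+s\|u+z\|^2\right\}
=Q_0(u)+s\|u\|^2-\sum_{a=1}^{m+1}\frac{\varepsilon^{2a}}{\varepsilon^{2a}+s}\,\beta_a(u)^2 .$$

Put $s_b=\varepsilon^{2b+1}$ for $0\le b\le m$. When $s=s_b$ and $\varepsilon\to0$, the fraction above tends to $1$ if $a\le b$ and to $0$ if $a>b$. Hence $M_{s_b}\to Q_b$. Fix $\varepsilon$ so small that each $U_b$ is a pocket for $(M_{s_{b-1}},M_{s_b})$, with strict inequality in (iii).

For $1\le b\le m$, let $x=u+z$ minimize $q$ on the compact set

$$X_b=\{u+z\in K\cap\mathbb S_n:\ u\in\mathrm{cl}\,U_b,\ z\in L\}.$$

Condition (iii) gives $q(x)<-s_b$. Since $q\ge0$ on $L$, we have $u\neq0$. Moreover,

$$M_{s_b}(u)\le q(x)+s_b<0,$$

so (ii) shows that $u\in U_b$. Thus $X_b$ is a neighborhood of $x$ in $K\cap\mathbb S_n$, and $x$ is a local solution to (1). By (i), $q(x)+s_{b-1}\ge M_{s_{b-1}}(u)>0$. We have found a local minimal value in each of the $m$ disjoint intervals $]-s_{b-1},-s_b[$.

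One more value comes from $L$. Let $\bar x$ be the $(m+1)$st basis vector of $L$, and put $\mu=q(\bar x)=\varepsilon^{2m+2}$. For $x=u+z\in K$,

$$q(x)-\mu\|x\|^2\ \ge\ 2\varepsilon^{m+1}z_{m+1}\beta_{m+1}(u)+\Big[Q_0(u)-\mu\|u\|^2+2\sum_{a\le m}\varepsilon^az_a\beta_a(u)\Big].$$

Near $\bar x$, the first term is at least a positive constant times $\|u\|$. The absolute value of the bracket is at most a constant times $\|x-\bar x\|\,\|u\|$. Hence $\bar x$ is a local solution. Its value $\mu$ is positive, so it differs from the previous ones. □

## 3 How long a chain on the Pareto cone?

The main step is the construction of a chain of length $F_{d+2}-1$ on $\mathbb R^d_+$. Each subtraction of a square has to create a new zero while keeping the form positive at all the points to be used later. The next lemma gives a condition under which this can be done.

**Lemma 1** *For each $m$ there is $\eta_m>0$ with the following property. Let $r\le m$. Suppose that vectors $v_1,\dots,v_r$, linear forms $y_1,\dots,y_r$ and a quadratic form $Q_0$ satisfy*

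$$y_a(v_a)=0,\qquad |y_a(v_b)-1|\le\eta_m\ \ (a<b),\qquad |Q_0(v_a,v_b)-1|\le\eta_m\ \ (\text{all }a,b).$$

*Then there are linear forms $\beta_a$ such that the forms $Q_a=Q_{a-1}-\beta_a^2$ satisfy*

$$Q_{a-1}(v_a)>0,\qquad Q_a(v_a,\cdot)=y_a\qquad(1\le a\le r).$$

*Proof* As long as $Q_{a-1}(v_a)>0$, use the symmetric rank-one update

$$\beta_a=\frac{Q_{a-1}(v_a,\cdot)-y_a}{\sqrt{Q_{a-1}(v_a)}} .$$

Then $\beta_a(v_a)=\sqrt{Q_{a-1}(v_a)}$, which gives $Q_a(v_a,\cdot)=y_a$. For $b,c>a$, the numbers $G^a_{bc}=Q_a(v_b,v_c)$ and $Y_{ab}=y_a(v_b)$ obey

$$G^a_{bc}=G^{a-1}_{bc}-\frac{(G^{a-1}_{ab}-Y_{ab})(G^{a-1}_{ac}-Y_{ac})}{G^{a-1}_{aa}} .$$

The only inputs of this recursion are the $G^0_{bc}$ and the $Y_{ab}$ with $a<b$. If all of them equal $1$, then every pivot $G^{a-1}_{aa}$ equals $1$. By continuity, the pivots remain positive when the inputs are close enough to $1$. □

We now exhibit exponentially many vectors to which the lemma applies. Let $T>1$ and

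$$\tau_i=T^{\,2^{d-i}}\qquad(1\le i\le d),$$

so that $\tau_1>\dots>\tau_d>1$. Evaluation at these nodes identifies the space $E$ of real polynomials of degree less than $d$ with $\mathbb R^d$. The Pareto cone becomes

$$C=\{f\in E: f(\tau_i)\ge0\ \text{ for } 1\le i\le d\}.$$

Call $I\subset\{1,\dots,d\}$ a *Gale set* if every index outside $I$ is preceded by an even number of elements of $I$. There is one Gale set for $d=0$ and there are two for $d=1$. For $d\ge2$, a Gale set either omits $1$ or contains both $1$ and $2$. In either case its remaining part is an arbitrary Gale set on the remaining indices. The number of Gale sets is therefore $F_{d+2}$.

**Example 1** For $d=4$ the eight Gale sets are $\emptyset$, $\{4\}$, $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{1,2,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$.

For $0\le k<d$, let $\mathcal G_k$ be the family of Gale sets of cardinality $k$. Order it lexicographically: $I\prec J$ if the smallest element of the symmetric difference of $I$ and $J$ belongs to $I$. For $I\in\mathcal G_k$, define

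$$f_I(\tau)=\prod_{j\in I}(\tau-\tau_j),\qquad
\omega_i(I)=\tau_i^{\,k}\prod_{j\in I,\ j<i}\frac{\tau_j}{\tau_i},\qquad
y_I(f)=\sum_{i\in I}\frac{f(\tau_i)}{\omega_i(I)} .$$

The evenness condition says precisely that $f_I\in C$. Clearly $y_I(f_I)=0$.

**Lemma 2** *If $I,J\in\mathcal G_k$ and $I\prec J$, then $y_I(f_J)\to1$ as $T\to\infty$.*

*Proof* For $i\notin J$, the number $f_J(\tau_i)$ is positive, and each factor $|\tau_i-\tau_j|$ is asymptotic to the larger of the two nodes. Hence $f_J(\tau_i)=(1+o(1))\,\omega_i(J)$ and

$$y_I(f_J)=\sum_{i\in I\setminus J}(1+o(1))\,\frac{\omega_i(J)}{\omega_i(I)} .$$

Let $s$ be the smallest element of $I\setminus J$. The sets $I$ and $J$ agree below $s$, so $\omega_s(J)=\omega_s(I)$. For $i>s$, the factors indexed by $j<s$ cancel, and

$$\frac{\omega_i(J)}{\omega_i(I)}\le\frac{\tau_i}{\tau_s}\prod_{s<j<i}\frac{\tau_j}{\tau_i}\le\frac{\tau_{s+1}\cdots\tau_d}{\tau_s}=\frac1T .$$

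Thus only the term $i=s$ contributes to the limit. □

It remains to join the families $\mathcal G_0,\dots,\mathcal G_{d-1}$ into one chain and to make each zero isolated. Both aims are achieved by giving rapidly increasing weights to the coefficients of $f$.

**Proposition 2** *For every $d\ge1$, the cone $\mathbb R^d_+$ carries a chain of length $F_{d+2}-1$.*

*Proof* Let $m=F_{d+2}-1$. By Lemma 2, we can fix $T$ so that $|y_I(f_J)-1|\le\eta_m$ whenever $I\prec J$. Denote by $c_k(f)$ the coefficient of $\tau^k$ in $f$.

We choose weights $\rho_k>0$ and linear forms $\beta_I$, $I\in\mathcal G_k$, successively for $k=0,\dots,d-1$. At the beginning of stage $k$ the form

$$R_k=\sum_{j<k}\Big(\rho_jc_j^2-\sum_{J\in\mathcal G_j}\beta_J^2\Big)$$

is already fixed. The polynomials $f_I$, $I\in\mathcal G_k$, are monic of degree $k$. For every sufficiently large $\rho_k$, Lemma 1 therefore applies to these vectors, the linear forms $y_I$ and the initial form $c_k^2+R_k/\rho_k$. After multiplication by $\rho_k$, it provides linear forms $\beta_I$ such that

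$$P_I:=R_k+\rho_kc_k^2-\sum_{J\in\mathcal G_k,\ J\preceq I}\beta_J^2$$

satisfies

$$P_I(f_I,\cdot)=\rho_k\,y_I,\qquad \beta_I(f_I)\ne0. \tag{4}$$

Consider the subspace

$$W_I=\{f\in E:\ c_k(f)=0,\ \ f(\tau_i)=0\text{ for } i\in I\}.$$

A non-zero element of $W_I$ has $k$ roots and does not have degree $k$, so its degree exceeds $k$. Hence $\sum_{j>k}c_j^2$ is positive definite on $W_I$. Choose $\kappa_k>0$ such that $P_I+\kappa_k\sum_{j>k}c_j^2$ is positive definite on $W_I$ for every $I\in\mathcal G_k$. At all later stages we require $\rho_j\ge\kappa_k$, which is possible because the weights only need to be large.

Once all stages are complete, start from $\sum_j\rho_jc_j^2$ and subtract the $m$ squares $\beta_I^2$ one at a time, in order of cardinality and then of $\prec$. The form obtained at the step $I\in\mathcal G_k$ is

$$Q_I=P_I+\sum_{j>k}\rho_jc_j^2 .$$

It is positive definite on $W_I$. Since $c_j(f_I)=0$ for $j>k$, (4) gives $Q_I(f_I,\cdot)=\rho_ky_I$ and $Q_I(f_I)=0$. The preceding form takes the positive value $\beta_I(f_I)^2$ at $f_I$.

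We check the last condition in (3). Up to a positive factor, an element of $C$ near $f_I$ can be written as $f_I+w+h$, where $w$ and $h$ are small and

$$w\in W_I,\qquad h(\tau_i)\ge0\ \ (i\in I),\qquad h(\tau_i)=0\ \ (i\notin I).$$

There is a constant $\gamma>0$ with $y_I(h)\ge\gamma\|h\|$ for all such $h$. Since $y_I(w)=0$, we obtain, for some constant $\Gamma$,

$$\begin{aligned}
Q_I(f_I+w+h)&=Q_I(w)+2\rho_ky_I(h)+2Q_I(w,h)+Q_I(h)\\
&\ge Q_I(w)+\|h\|\big(2\rho_k\gamma-\Gamma\|w\|-\Gamma\|h\|\big).
\end{aligned}$$

This is positive for small $(w,h)\neq(0,0)$. Thus (3) holds at every step. □

## 4 Chains on arbitrary pointed cones

A chain depends neither on the inner product nor on the exact shape of the cone. This allows us to pass from the Pareto cone to all pointed polyhedral cones.

**Proposition 3** *Every pointed polyhedral cone of dimension $d\ge1$ carries a chain of length $F_{d+2}-1$.*

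*Proof* Linear isomorphisms transport chains to chains. Suppose next that closed convex cones $C_\varepsilon$ converge to $C$ in the Painlevé–Kuratowski sense. A strict chain on $C$ is then a chain on $C_\varepsilon$ for small $\varepsilon$, with the same pockets. Indeed, unit vectors of the $C_\varepsilon$ violating (i) or (ii) would accumulate at a unit vector of $C$ violating the same condition. The vector in (iii) can be approximated by vectors of $C_\varepsilon$.

We prove, by induction on $e$, that the assertion holds for $\mathbb R_+^{d-e}\times D$ whenever $D\subset\mathbb R^e$ is a pointed polyhedral cone of dimension $e\le d$. The case $e=1$ is Proposition 2.

For $e\ge2$, choose coordinates $(t,h)\in\mathbb R\times\mathbb R^{e-1}$ in which $(1,0)$ generates an extreme ray of $D$. In the inequalities defining $D$, the coefficients of $t$ are non-negative and not all zero. Hence

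$$D=\{(t,h): h\in D',\ t\ge\varphi(h)\},$$

where $\varphi$ is a maximum of finitely many linear forms and the polyhedral cone $D'$ is the projection of $D$.

The cone $D'$ has dimension $e-1$. It is also pointed: if $(t,h)$ and $(t',-h)$ belong to $D$, then their sum lies on the extreme ray, which forces $h=0$.

The map $(t,h)\mapsto(\varepsilon t,h)$ sends $D$ onto $\{(t,h):h\in D',\ t\ge\varepsilon\varphi(h)\}$. These cones converge to $\mathbb R_+\times D'$ as $\varepsilon\to0^+$. Thus isomorphic copies of $\mathbb R_+^{d-e}\times D$ converge to $\mathbb R_+^{d-e+1}\times D'$, which carries the required chain by induction. □

Without polyhedrality there is no limit on the length of a chain.

**Proposition 4** *A pointed closed convex cone that is not polyhedral carries chains of every length.*

*Proof* Let $C$ be such a cone, and let $g$ be a linear form positive on $C\setminus\{0\}$. The base $B=\{u\in C:g(u)=1\}$ is compact and is not a polytope. By Straszewicz's theorem [7, Theorem 18.6], $B$ is the closed convex hull of the set $X$ of its exposed points. In particular, $X$ is infinite. For $v\in X$, fix a linear form $y_v$ that vanishes at $v$ and is positive on $B\setminus\{v\}$. Let $m$ be given, and put $Q_0=g^2$. We distinguish two cases.

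*Case 1: $X$ has infinitely many isolated points.* If $v$ is isolated in $X$, then $y_v$ is bounded away from zero on $X\setminus\{v\}$. Hence, for some $\gamma_v>0$,

$$y_v(u)\ge\gamma_v\|u-v\| \tag{5}$$

holds on $X$. By convexity and continuity it holds on $B$.

Take a sequence of distinct isolated points converging to some $v_\infty\in B$. The limit is not a term of the sequence. Select terms $v_1,\dots,v_m$ successively, putting $y_a=y_{v_a}/y_{v_a}(v_\infty)$, and taking $v_b$ so close to $v_\infty$ that $|y_a(v_b)-1|\le\eta_m$ for all $a<b$. Lemma 1 gives forms with $Q_{a-1}(v_a)>0$ and

$$Q_a(u)=2y_a(u)+Q_a(u-v_a).$$

By (5), condition (3) holds at each $v_a$.

*Case 2: $X$ has finitely many isolated points.* Removing them leaves a non-empty set $X'$ without isolated points. Start with any $v_1\in X'$, and suppose inductively that $v_a\in X'$ and $Q_{a-1}(v_a)>0$.

Write $y=y_{v_a}$. The caps $B_t=\{u\in B:y(u)\le t\}$ shrink to $v_a$ as $t\to0^+$. Choose $v_{a+1}\in X'\setminus\{v_a\}$ so close to $v_a$ that $Q_{a-1}$ is positive on $B_t$ for $t=y(v_{a+1})>0$. Put

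$$Q_a=Q_{a-1}-\rho\,(y-tg)^2,\qquad U_a=\{u: g(u)>0,\ y(u)<t\,g(u)\},$$

where $\rho$ is large enough to make $Q_a(v_a)<0$. The forms $Q_a$ and $Q_{a-1}$ agree wherever $y=tg$. Therefore $U_a$ is a pocket and $Q_a(v_{a+1})>0$, so the induction continues. □

We can now state the main result.

**Theorem 1** *Let $K\subset\mathbb R^n$ be a non-zero closed convex cone. Let $\ell$ be the dimension of its lineality space and $d=\dim K-\ell$. Then:*

*(a) $c(K)\ge\min\{\ell,F_{d+2}\}$.*

*(b) If $K$ is not polyhedral, then $c(K)\ge\ell$.*

*Proof* The global minimum shows that $c(K)\ge1$, so we may assume $d\ge1$ and $\ell\ge2$. The cone $K$ is polyhedral exactly when the cone $C$ in (2) is. In that case, truncate the chain of Proposition 3 to length $\min\{\ell,F_{d+2}\}-1$. Otherwise, take a chain of length $\ell-1$ from Proposition 4. Proposition 1 gives both assertions. □

**Corollary 1** *If $K\subset\mathbb R^n$ is defined by $p$ linearly independent homogeneous linear inequalities and $n\ge p+F_{p+2}$, then $c(K)\ge F_{p+2}$. In particular, $N(p)\ge F_{p+2}$ for all $p\ge1$.*

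*Proof* Apply Theorem 1(a) with $d=p$ and $\ell=n-p$. □

**Corollary 2** *A non-zero closed convex cone $K\subset\mathbb R^n$ is polyhedral if and only if*

$$\sup_{r\ge0}\ c(K\times\mathbb R^r)<\infty .$$

*Proof* The cones $K$ and $K\times\mathbb R^r$ have the same number of faces. If $K$ is polyhedral, this number bounds the supremum by [8, Proposition 5]. Otherwise, Theorem 1(b) gives $c(K\times\mathbb R^r)\ge r$. □

## 5 Specific results for at most four inequalities

Let $K=\{x\in\mathbb R^n:g_i(x)\ge0,\ 1\le i\le p\}$, where the linear forms $g_i$ need not be independent. Fix $A\in\mathrm{Sym}(n)$ and write

$$J(x)=\{i:g_i(x)>0\},\qquad V_J=\{u:g_i(u)=0\text{ for } i\notin J\},\qquad q_\lambda(u)=\langle u,Au\rangle-\lambda\|u\|^2 .$$

The subspace $V_{J(x)}$ is the span of the face containing $x$ in its relative interior. By [8, Theorems 1 and 2], a local solution $x$ with value $\lambda$ satisfies

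$$q_\lambda(x,u)\ge0\quad\text{for all } u\in K, \tag{6}$$

$$q_\lambda(u)\ge0\quad\text{for all } u\in V_{J(x)}. \tag{7}$$

Select one local solution for each local minimal value, and let $\mathcal J$ be the family of the corresponding sets $J(x)$. By (7), the set $J(x)$ determines the value. Hence $\mathcal J$ has the same cardinality as $\sigma_{\rm locmin}(A,K)$.

Part (a) of the next lemma extends the two-out-of-three rule [8, Proposition 6]. Exclusion rules of a similar kind are known for evolutionarily stable strategies [9].

**Lemma 3** *The family $\mathcal J$ has the following properties:*

*(a) For every $S\subset\{1,\dots,p\}$, it contains at most two of the sets $S$ and $S\setminus\{i\}$, $i\in S$.*

*(b) It cannot contain a three-element set together with all three of its singletons.*

*Proof* Suppose that (a) fails, and let $x^1,x^2,x^3$ be corresponding local solutions, with values $\lambda_1<\lambda_2<\lambda_3$. Both $x^1$ and $x^2$ belong to $K\cap V_S$, and $S\setminus J(x^3)$ has at most one element. We can therefore choose $\alpha_1,\alpha_2\ge0$, not both zero, such that

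$$u=\alpha_1x^1-\alpha_2x^2\in V_{J(x^3)}.$$

Since $x^1$ and $x^2$ are distinct unit vectors, $u\ne0$. By (6),

$$q_{\lambda_3}(u)<q_{\lambda_2}(u)=\alpha_1^2(\lambda_1-\lambda_2)-2\alpha_1\alpha_2\,q_{\lambda_2}(x^2,x^1)\le0 .$$

This contradicts (7).

Suppose that (b) fails. After relabeling, there are selected solutions with $J(x^0)=\{1,2,3\}$ and $J(x^i)=\{i\}$ for $i=1,2,3$, whose values satisfy $\lambda_1<\lambda_2<\lambda_3$. By (7), $\lambda_0<\lambda_1$. With $\alpha_i=g_i(x^0)/g_i(x^i)>0$ we have

$$x^0=\alpha_1x^1+\alpha_2x^2+u,\qquad u\in K\cap V_{\{3\}} .$$

Condition (7) gives $q_{\lambda_3}(u)\ge0$. Applying (6) at $x^1$ and at $x^2$ yields

$$q_{\lambda_1}(x^0)\ge q_{\lambda_1}(\alpha_2x^2+u)\ge q_{\lambda_2}(\alpha_2x^2+u)\ge q_{\lambda_2}(u)\ge q_{\lambda_3}(u)\ge0 .$$

Thus $\lambda_0\ge\lambda_1$, a contradiction. □

**Theorem 2** *For $1\le p\le4$ one has $N(p)=F_{p+2}$. That is,*

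$$N(1)=2,\qquad N(2)=3,\qquad N(3)=5,\qquad N(4)=8 .$$

*Proof* By Corollary 1, only the upper bounds need proof. Let $a_k$ be the number of $k$-element sets in $\mathcal J$, so that $a_0\le1$ and $a_p\le1$. The case $p=1$ is immediate. Lemma 3(a) gives $a_{p-1}+a_p\le2$, which settles $p=2$.

Regard the two-element members of $\mathcal J$ as the edges of a graph on $\{1,\dots,p\}$. By Lemma 3(a), this graph has no triangle, the singletons in $\mathcal J$ form an independent set, and each triple in $\mathcal J$ contains at most one edge.

Let $p=3$. If $a_2=0$, the total is at most $1+3+1$. Otherwise $a_1\le2$, and the total is at most $1+2+2$.

Let $p=4$. A triangle-free graph on four vertices has at most four edges, with equality only for the four-cycle. If $a_1=3$, then $a_2\le3$, and if $a_1=4$, then $a_2=0$. Hence $a_1+a_2\le6$. Equality requires either a four-cycle, or a three-edge star whose leaves are all singletons in $\mathcal J$.

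If $\mathcal J$ had nine or more members, we would have $a_1+a_2=6$ and $a_3+a_4=2$. In particular, $\mathcal J$ would contain a triple. Every triple of a four-cycle contains two edges. In the star, the only triple with at most one edge consists of the leaves, and Lemma 3(b) excludes it. Therefore $\mathcal J$ has at most eight members. □

*Remark 1* Theorem 2 leads one to ask whether $N(p)=F_{p+2}$ for all $p$. We have neither a proof nor a counterexample. A positive answer would apply in particular to $\mathbb R^p_+$, and would improve the bound $\binom{p}{\lfloor p/2\rfloor}$ of [8, Corollary 6] by an exponential factor.
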